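# Adan Revisited: Near-Critical Values and an $\epsilon^{-2.5}$ Complexity for Deep Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Lipschitz gradient and Hessian, Xie et al. showed that the Adan optimizer with restarts finds an $\epsilon$-stationary point with $O(\epsilon^{-3.5})$ stochastic gradients. The best later bounds under these conditions have the same leading term. We show that Adan, with no restart and with step size and momentum of the same orders, needs only $O(\sigma^2\epsilon^{-2}(1+\mathcal C(\epsilon)))$ stochastic gradients. Here $\mathcal C(\epsilon)$ counts the near-critical values of the objective and need not be known. It is never larger than $O(\epsilon^{-1.5})$, so the worst-case rate is recovered. For every coercive objective that is analytic or definable, the complexity drops to $o(\epsilon^{-2.5})$. This covers $\ell_2$-regularized training of networks with analytic activations. For every coercive $C^\infty$ objective, the complexity is at most $\epsilon^{-2.5-o(1)}$. We also prove a matching lower bound in terms of $\mathcal C(\epsilon)$ for all randomized algorithms, which holds even for bounded additive noise.

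## 1 Introduction

Deep networks are mostly trained by adaptive momentum methods. Adan [1] is such a method, and it adds a moving average of gradient differences to Adam. Its main guarantee [1, Theorem 2] concerns objectives with Lipschitz gradient and Hessian. With a restart rule and a delayed preconditioner, Adan finds a point with gradient norm at most $\epsilon$ using $O(\epsilon^{-3.5})$ stochastic gradients. The best published bound in this setting is $O(\epsilon^{-1.75}+\sigma^2\epsilon^{-3.5})$ [6], and the exponent $3.5$ is optimal in the worst case.

These analyses share one accounting step. A stretch of about $\sigma^2\epsilon^{-2}$ iterations either produces a stationary point or lowers the loss by about $\epsilon^{1.5}$, and the initial gap is then divided by $\epsilon^{1.5}$. This charges the optimizer for slow progress at every level of the loss.

We show that Adan can be slow only near levels at which the objective has a point with small gradient. Theorems of Sard type say that a smooth function has few such levels. Table 1 lists the resulting bounds.

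**Table 1.** Stochastic gradient complexity for small $\epsilon$. The objectives in the Theorem 2 rows are coercive, and the constants in those rows depend on the objective.

| Optimizer | Added mechanism | Objective | Complexity |
|---|---|---|---|
| Adan [1] | restart | Lipschitz Hessian | $O(\epsilon^{-3.5})$ |
| NIGT [3] | extrapolated query | Lipschitz Hessian | $O(\epsilon^{-3.5})$ |
| Adam with averaging [5] | clipping | Lipschitz Hessian | $O(\epsilon^{-3.5})$ |
| Double optimism [6] | projection, extra query | Lipschitz Hessian | $O(\epsilon^{-1.75}+\sigma^2\epsilon^{-3.5})$ |
| Multi-extrapolation [7] | extrapolated queries | Lipschitz $p$-th derivative | $\tilde O(\epsilon^{-3-1/p})$ |
| **Adan (Theorem 1)** | none | Lipschitz Hessian | $O(\sigma^2\epsilon^{-2}(1+\mathcal C(\epsilon)))$ |
| **Adan (Theorem 2)** | none | analytic or definable | $o(\epsilon^{-2.5})$ |
| **Adan (Theorem 2)** | none | $C^\infty$ | $\epsilon^{-2.5-o(1)}$ |

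**Contributions.**

1. We bound the complexity of Adan by $O(\sigma^2\epsilon^{-2}(1+\mathcal C(\epsilon)))$. The bound is non-asymptotic, has no explicit dependence on dimension, and needs no assumption beyond those of [1]. It requires neither restarts nor a delayed preconditioner. It also allows a second-moment coefficient of order $\epsilon^2$ instead of $\epsilon^4$.
2. We deduce that the exponent falls from $3.5$ to $2.5$ on all coercive analytic or definable objectives, and to $2.5+o(1)$ on all coercive smooth ones. Saddle points, spurious minima and degenerate critical sets are allowed.
3. We prove that no algorithm improves on $\sigma^2\epsilon^{-2}n$ over the class $\mathcal C(\epsilon)\le n$, even if every sample loss has the same Hessian as the objective.

## 2 Related Work

The rate $\epsilon^{-3.5}$ is known for SGD up to logarithms [2], for normalized momentum [3], and for randomly scaled or clipped momentum methods [4], [5]. Higher-order smoothness gives dimension-free exponents that stay above $3$ [7]. The restart analysis of Adan follows Li and Lin [8]. With exact gradients, restart-free guarantees are given in [10], [11]. Our use of dissipated energy to bound the gradient at an averaged point follows Okamura et al. [10]. The two Taylor inequalities that we use were applied to momentum methods by Marumo and Takeda [9].

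A second line of work uses the inequalities of Łojasiewicz [12] and Kurdyka [13]. Josz [16] improved the rate of deterministic gradient descent on definable functions, and Tadić [17] gave asymptotic rates for SGD on analytic ones. Under a *global* gradient-dominance condition with exponent $\vartheta$, SGD reaches function gap $\epsilon^{1/\vartheta}$ with $O(\epsilon^{1/\vartheta-4})$ samples [18]. For $\vartheta>2/3$, a method using stochastic Hessians needs $O(\epsilon^{1/\vartheta-3.5})$ [19]. We use only gradients and assume no global dominance.

Integrating a reciprocal slope over levels is Kurdyka's idea, and a probabilistic form of it appears in variable drift theorems [20]. Counting near-critical values is due to Yomdin [15]. The new step here is to connect this count with the noisy Adan trajectory.

Our lower bound is a chain construction in the tradition of [21]–[23], with flat gates and nonnegative forcing terms as in [25]. Drori and Shamir [24] treated additive noise for SGD.

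## 3 Methodology

We consider the problem of [1]:
$$
\min_{\theta\in\mathbb R^d}F(\theta):=\mathbb E_\zeta[f(\theta,\zeta)]+\frac\lambda2\|\theta\|^2,\qquad\lambda\ge0. \tag{1}
$$
Let $F^*=\inf F>-\infty$ and $\Delta=F(\theta_0)-F^*>0$. The regularizer is treated as part of $F$. As in [1, Theorem 2], there is no decoupled weight decay.

### 3.1 Preliminaries

Algorithm 1 is Adan with $\beta_1=\beta_2=\beta$, the case treated in the proof of [1, Theorem 2]. We start the moments at zero and write $\nu$ for the stabilizer. Squares, roots and quotients of vectors are coordinatewise.

> **Algorithm 1: Adan without restart**
>
> **Input:** $\theta_0,\eta,\beta,\beta_3,\nu$ and integers $M,N$. Set $m_{-1}=v_{-1}=n_{-1}=g_{-1}=0$.
>
> For $k=0,\dots,(M+1)N-1$:
> 1. draw a stochastic gradient $g_k$ at $\theta_k$;
> 2. $m_k=(1-\beta)m_{k-1}+\beta g_k$;
> 3. $v_k=(1-\beta)v_{k-1}+\beta(g_k-g_{k-1})$;
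> 4. $n_k=(1-\beta_3)n_{k-1}+\beta_3[g_k+(1-\beta)(g_k-g_{k-1})]^2$;
> 5. $\theta_{k+1}=\theta_k-\eta\,(m_k+(1-\beta)v_k)/(\sqrt{n_k}+\nu)$.
>
> **Output:** $\bar\theta=\frac1N\sum_{k=a+1}^{a+N}\theta_k$, with $a$ uniform on $\{0,\dots,MN-1\}$.

### 3.2 Counting Near-Critical Values

Let $\rho>0$ be a Lipschitz constant of the Hessian. Define
$$
\tau=\frac{\epsilon^{3/2}}{\sqrt\rho},\qquad
h(v)=\inf_\theta\Big\{|F(\theta)-v|+\frac{\|\nabla F(\theta)\|^{3/2}}{\sqrt\rho}\Big\},\qquad
\mathcal C(\epsilon)=\int_{F^*}^{F^*+2\Delta}\frac{dv}{\tau+h(v)}. \tag{2}
$$
The number $h(v)$ is small exactly when some point with value near $v$ has a small gradient. Earlier analyses in effect replace $h$ by zero.

Below, "definable" means definable in an o-minimal structure. We say that $F$ has Łojasiewicz exponent $\vartheta\in[\frac12,1)$ at $\theta^*$ if $|F(\theta)-F(\theta^*)|^\vartheta\le C\|\nabla F(\theta)\|$ near $\theta^*$. A nondegenerate critical point has $\vartheta=\frac12$.

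**Proposition 1.** *Let $F\in C^1$ and $\mathcal K=\{F\le F^*+3\Delta\}$.*

*(a) Always, $\mathcal C(\epsilon)\le2\Delta\sqrt\rho\,\epsilon^{-3/2}$.*

*(b) Suppose there are numbers $c_1,\dots,c_J$ and $R$ such that*
$$
\min_j|F(\theta)-c_j|\le R\|\nabla F(\theta)\|\quad\text{on }\mathcal K. \tag{3}
$$
*Then $\mathcal C(\epsilon)\le2+2J\log(1+\Delta/\tau)+5JR\sqrt{\rho/\epsilon}$.*

*(c) If $\mathcal K$ is compact and $F$ is analytic or definable, then $\mathcal C(\epsilon)=o(\epsilon^{-1/2})$.*

*(d) Suppose $\mathcal K$ is compact and $F$ has exponent $\vartheta$ at all critical points in $\mathcal K$. Then $\mathcal C(\epsilon)=O(\epsilon^{1/\vartheta-3/2})$ if $\vartheta>\frac23$, and $\mathcal C(\epsilon)=O(\log\frac1\epsilon)$ otherwise.*

*(e) If $\mathcal K$ is compact and $F\in C^p$ with $p\ge3$, then $\mathcal C(\epsilon)=O(\epsilon^{-1/2-3(d-1)/(2p)})$.*

The proof is in Appendix B.1.

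## 4 Convergence Analysis

Let $\mathcal F_k$ be the $\sigma$-field generated by $g_0,\dots,g_k$.

**Assumption 1 ($L$-smoothness).** $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$ for all $x,y$.

**Assumption 2 (Gradient oracle).** $g_k=\nabla F(\theta_k)+\xi_k$, where
$$
\mathbb E[\xi_k\mid\mathcal F_{k-1}]=0,\qquad \mathbb E[\|\xi_k\|^2\mid\mathcal F_{k-1}]\le\sigma^2,\qquad \mathbb E\|g_k\|_\infty^2\le c_\infty^2 .
$$

**Assumption 3 ($\rho$-Lipschitz Hessian).** $\|\nabla^2F(x)-\nabla^2F(y)\|\le\rho\|x-y\|$ for all $x,y$.

In [1] the bound on $\|g_k\|_\infty$ is required almost surely.

**Lipschitz Hessian.** Our main result is proved in Appendix B.2.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose Assumptions 1–3 hold. Let $\epsilon,\nu>0$ and $\kappa=1+c_\infty/\nu$, and set*
$$
N=\Big\lceil\frac{C_0\kappa\sigma^2}{\epsilon^2}+\frac{4L}{\sqrt{\rho\epsilon}}+2\Big\rceil,\qquad
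\beta=\frac1N,\qquad 0<\beta_3\le\beta,\qquad \eta=\frac{\nu\beta}{\sqrt{\rho\epsilon}}.
$$
*For every integer $M\ge\max\{1,C_0\kappa\,\mathcal C(\epsilon)\}$, Algorithm 1 uses $(M+1)N$ stochastic gradients and satisfies*
$$
\mathbb P\big(\|\nabla F(\bar\theta)\|\le\epsilon/4\big)\ge9/10 .
$$
*In particular, if $\nu\ge c_\infty$, $\epsilon\le\sigma$ and $\epsilon^{3/2}\le\sigma^2\sqrt\rho/L$, the complexity is*
$$
O\Big(\frac{\sigma^2}{\epsilon^2}\big(1+\mathcal C(\epsilon)\big)\Big), \tag{4}
$$
*with an absolute implied constant.*

For fixed $\sigma>0$ we have $\beta=\Theta(\epsilon^2)$ and $\eta=\Theta(\epsilon^{1.5})$, as in [1]. By Proposition 1(a), the bound (4) is at most $O(\Delta\sqrt\rho\,\sigma^2\epsilon^{-3.5}+\sigma^2\epsilon^{-2})$ on every instance. Under (3), its leading term is $JR\sqrt\rho\,\sigma^2\epsilon^{-2.5}$. A smaller stabilizer costs at most a factor $\kappa^2$.

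Only the run length depends on $\mathcal C(\epsilon)$, and doubling removes this dependence.

**Corollary 1.** *For $i=1,2,\dots$, run Algorithm 1 afresh with the parameters of Theorem 1 and $M=2^i$. Average $2^iN$ new stochastic gradients at its output, and return that output if the average has norm at most $\epsilon/2$. The returned point $\hat\theta$ satisfies $\mathbb E\|\nabla F(\hat\theta)\|\le\epsilon$. The expected number of stochastic gradients is $O(N(1+\kappa\,\mathcal C(\epsilon)))$.*

**Deep models.** Network losses are rarely smooth with global constants, so the next result assumes none. It is proved in Appendix B.3.

**Theorem 2.** *Let $F\in C^3$ have compact sublevel sets. Let the oracle be unbiased, with variance bounded on bounded sets. Fix $\theta_0$ and $\nu>0$. For small $\epsilon$ there are $\beta=1/N=\Theta(\epsilon^2)$ and $\eta=\Theta(\epsilon^{1.5})$ such that, for any $\beta_3\in(0,\beta]$, Algorithm 1 achieves $\|\nabla F(\bar\theta)\|\le\epsilon$ with probability at least $4/5$ using the following number of stochastic gradients:*

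1. *$o(\epsilon^{-2.5})$ if $F$ is analytic or definable;*
2. *$O(\epsilon^{-2.5-3(d-1)/(2p)})$ if $F\in C^p$ with $p\ge3$ and $p>3(d-1)/2$, hence at most $\epsilon^{-2.5-o(1)}$ if $F\in C^\infty$;*
3. *$O(\epsilon^{1/\vartheta-3.5})$ if all critical points have exponent $\vartheta>\frac23$;*
4. *$O(\epsilon^{-2}\log\frac1\epsilon)$ if all critical points have exponent $\vartheta\le\frac23$.*

Consider (1) with $\lambda>0$, a finite data set, the squared or cross-entropy loss, and activations such as GELU, SiLU, softplus or tanh. Then $F$ is analytic and coercive, and minibatch gradients have bounded variance on bounded sets. Case 1 therefore applies at any depth and width.

**Lower bound.** In the next theorem each query uses a fresh sample, as Adan does. The proof is in Appendix B.4.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds whenever $n\ge C$ and $\epsilon\le c\min\{\sigma,L^2/\rho\}$. For every randomized algorithm making at most $cn\sigma^2\epsilon^{-2}$ stochastic gradient queries, there is an instance*
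$$
f(\theta,\zeta)=F(\theta)+\langle\zeta,\theta\rangle,\qquad \mathbb E\zeta=0,\quad\|\zeta\|\le\sigma,
$$
*on which its output has gradient norm greater than $\epsilon$ with probability at least $1/2$. The instance satisfies Assumptions 1–3, with $\|g_k\|_\infty\le2\sigma$ almost surely. It has $\Delta\le n\tau/2$, hence $\mathcal C(\epsilon)\le n$. It also satisfies (3) with $J=1$ and $R=n\sqrt{\epsilon/\rho}$.*

Thus (4) is minimax optimal, up to an absolute constant, on the class $\mathcal C(\epsilon)\le n$. Taking $n=R\sqrt{\rho/\epsilon}$ shows that the exponent $2.5$ is optimal under (3).

## 5 Conclusion

The stochastic complexity of Adan is bounded by the cost of estimating one gradient times a count of the near-critical values of the loss. This bound contains the known $\epsilon^{-3.5}$ rate and is optimal in terms of the count. On regularized networks with analytic activations it is $o(\epsilon^{-2.5})$.

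## Appendix A: Discussion on Convergence Results

### A.1 The Lower Bound

Theorem 2 does not contradict the worst-case bound $\Omega(\epsilon^{-3.5})$. The hard function and its dimension change with $\epsilon$, whereas Theorem 2 fixes the objective.

Theorem 3 with $n=2\Delta/\tau$ recovers the worst-case bound under a more restrictive noise model. The noise in [22] depends on the query and can have norm of order $\sigma^2/\epsilon$. Ours is additive and bounded by $\sigma$. Smoothness of the individual sample losses therefore does not help a method that queries each sample once.

### A.2 The Scope of the Upper Bounds

- The constants in Theorem 2 depend on $F$ and may grow quickly with $d$. In fixed dimension, nonparametric estimation of $\nabla F$ over a whole sublevel set can approach exponent $2$, at a cost exponential in $d$. We do not claim that $2.5$ is optimal for each individual function.
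- The term $L/\sqrt{\rho\epsilon}$ in $N$ is not accelerated. When the noise is very small, namely $\sigma^2<L\epsilon^{3/2}/\sqrt\rho$, the bound of [6] can be better.
- Decoupled weight decay is not covered.

## Appendix B: Technical Proofs

The standard and cited results that we use are stated in Appendix B.5. Numerical constants are not optimized.

### B.1 Proof of Proposition 1

Part (a) follows from $h\ge0$.

Let $\mu(x)$ be the Lebesgue measure of $\{v\in[F^*,F^*+2\Delta]:h(v)<x\}$. By Fubini's theorem,
$$
\mathcal C(\epsilon)=\int_0^\infty\frac{\mu(x)}{(\tau+x)^2}\,dx,\qquad\mu\le2\Delta. \tag{5}
$$
For $x\le\Delta$, each $v$ counted by $\mu(x)$ lies within distance $x$ of
$$
V_x=\{F(\theta):\theta\in\mathcal K,\ \|\nabla F(\theta)\|\le\rho^{1/3}x^{2/3}\}.
$$

(b) Condition (3) gives $\mu(x)\le2J(x+R\rho^{1/3}x^{2/3})$ for $x\le\Delta$. The range $x>\Delta$ contributes at most $2$ to (5). The claim follows from
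$$
\int_0^\Delta\frac{x\,dx}{(\tau+x)^2}\le\log\Big(1+\frac\Delta\tau\Big),\qquad
\int_0^\infty\frac{x^{2/3}\,dx}{(\tau+x)^2}=\Gamma(\tfrac53)\Gamma(\tfrac13)\,\tau^{-1/3}\le\tfrac52\tau^{-1/3}.
$$

For the remaining parts, substitute $x=\tau s$ in (5). If $\mu(x)=O(x^b)$ as $x\to0$ with $0<b<1$, then $\mathcal C=O(\tau^{b-1})$. By dominated convergence, the same holds with $o$ in place of $O$. If $\mu(x)=O(x)$, then $\mathcal C=O(\log\frac1\tau)$.

(c) Cover the critical points in $\mathcal K$ by finitely many neighborhoods from Fact 2. On the rest of $\mathcal K$, the gradient is bounded away from zero. In the neighborhood of $\theta^*$, put $s=|F(\theta)-F(\theta^*)|$. Concavity gives $s\varphi'(s)\le\varphi(s)$, so $s\le\varphi(s)\|\nabla F(\theta)\|$.

Since $\varphi$ is bounded, $s=O(\|\nabla F(\theta)\|)$. Since $\varphi(0+)=0$, it follows that $s=o(\|\nabla F(\theta)\|)$, uniformly as the gradient tends to zero. Hence $V_x$ lies in a fixed number of intervals of length $o(x^{2/3})$, and $\mu(x)=o(x^{2/3})$.

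(d) The same covering argument gives $\mu(x)=O(x+x^{2/(3\vartheta)})$.

(e) Apply Fact 3 on a ball containing $\mathcal K$. It gives $\mu(x)=O(x^{1-d/p}+x^{2/3-(d-1)/p})$, and the second term dominates because $p\ge3$. If its exponent is positive, the claim follows from (5). Otherwise it follows from (a). ∎

### B.2 Convergence Analysis with Lipschitz Hessian

#### B.2.1 Reformulation

By induction, $v_k=m_k-m_{k-1}$. Hence
$$
u_k:=m_k+(1-\beta)v_k=(1-\beta)m_k+\beta g_k .
$$
Put $\alpha=\eta/\nu$, $D_k=1+\sqrt{n_k}/\nu$ and $s_k=\theta_{k+1}-\theta_k=-\alpha u_k/D_k$. Let $\langle x,y\rangle_k=\sum_ix_iy_i/D_{k,i}$, with norm $\|\cdot\|_k\le\|\cdot\|$. Define
$$
W_k=(1-\beta)\|m_k\|_k^2+\beta\|g_k\|_k^2,\qquad
\Phi_k=F(\theta_k)+\frac{\alpha(1-\beta)}{2\beta}\|m_k\|_k^2 .
$$
By convexity, $\|u_k\|_k^2\le W_k$. Therefore
$$
\|s_k\|^2\le\alpha^2W_k,\qquad 0\le\Phi_k-F(\theta_k)\le\tfrac12\alpha NW_k. \tag{6}
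$$
Take $C_0=10^{13}$, $\gamma=10^{-8}/\kappa$ and $\delta=\beta\sigma^2/\epsilon^2$. The parameters then satisfy
$$
\beta\le\tfrac12,\qquad \alpha\le\frac1{4L},\qquad \alpha N=\frac1{\sqrt{\rho\epsilon}}=\frac{\tau}{\epsilon^2},\qquad \alpha\sigma^2=\delta\tau,\qquad \delta\le10^{-5}\gamma. \tag{7}
$$
For the analysis, we extend the run by one step.

**Lemma 1.** *Let $q_k=\alpha W_k/4$, $X_k=-\langle\xi_{k+1},s_k\rangle$ and $H_k=\alpha\beta\|\xi_{k+1}-\xi_k\|^2$. Then*
$$
\Phi_{k+1}\le\Phi_k':=\Phi_k-q_k+X_k+H_k .
$$
*Moreover, $\mathbb E[X_k\mid\mathcal F_k]=0$, $\mathbb E[X_k^2\mid\mathcal F_k]\le4\delta\tau q_k$ and $\mathbb EH_k\le2\beta\delta\tau$.*

*Proof.* Smoothness at $\theta_{k+1}$ gives
$$
F(\theta_{k+1})\le F(\theta_k)-\alpha\langle g_{k+1},(1-\beta)m_k+\beta g_k\rangle_k+X_k+\tfrac L2\|s_k\|^2 .
$$
We have $D_{k+1}\ge\sqrt{1-\beta_3}\,D_k\ge(1-\beta)D_k$. Hence $\Phi_{k+1}-F(\theta_{k+1})$ is at most
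$$
\frac\alpha{2\beta}\|m_{k+1}\|_k^2=\frac{\alpha(1-\beta)^2}{2\beta}\|m_k\|_k^2+\alpha(1-\beta)\langle m_k,g_{k+1}\rangle_k+\frac{\alpha\beta}2\|g_{k+1}\|_k^2 .
$$
Adding the two bounds yields
$$
\Phi_{k+1}\le\Phi_k-\frac\alpha2W_k+\frac{\alpha\beta}2\|g_{k+1}-g_k\|_k^2+X_k+\frac L2\|s_k\|^2 .
$$
Now use $\|g_{k+1}-g_k\|^2\le2L^2\|s_k\|^2+2\|\xi_{k+1}-\xi_k\|^2$. By (6) and (7), $(L/2+\alpha\beta L^2)\|s_k\|^2\le\alpha W_k/4$, which proves the inequality. The moment bounds follow from Assumption 2, (6) and (7), because $s_k$ is $\mathcal F_k$-measurable. ∎

#### B.2.2 Decrease of the Potential

Let
$$
B(v)=\tau+h(v),\qquad\Psi(v)=\int_{F^*}^v\frac{dx}{B(x)}\qquad(v\in\mathbb R).
$$
The function $B$ is $1$-Lipschitz and at least $\tau$. Thus $\Psi$ is increasing and $(1/\tau)$-Lipschitz. For $y\ge0$ and real $x$,
$$
\Psi(v)-\Psi(v-y)\ge\log\Big(1+\frac y{B(v)}\Big)\ge\frac12\min\Big\{1,\frac y{B(v)}\Big\},\qquad
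|\Psi'(v+x)-\Psi'(v)|\le\frac{|x|}{\tau B(v)}. \tag{8}
$$
Put $r_k=\Phi_k'-\Phi_{k+1}\ge0$, and measure the progress of step $k$ by
$$
\pi_k=\min\Big\{1,\frac{q_k}{B(\Phi_k)}\Big\}+\min\Big\{1,\frac{r_k}{B(\Phi'_k)}\Big\}.
$$

**Lemma 2.** $\displaystyle\sum_{k<(M+1)N}\mathbb E\pi_k\le10\,\mathcal C(\epsilon)+50M\delta$.

*Proof.* Condition on $\mathcal F_k$ and write $v=\Phi_k$, $q=q_k$, $X=X_k$. We claim that
$$
\mathbb E\Psi(v-q+X)\le\Psi(v)-\tfrac1{10}\min\{1,q/B(v)\}. \tag{9}
$$
If $q\le B(v)/2$, then $B(v-q)\ge B(v)/2$. By (8) and $\mathbb EX=0$,
$$
\mathbb E\Psi(v-q+X)\le\Psi(v-q)+\frac{\mathbb EX^2}{2\tau B(v-q)}\le\Psi(v)-\Big(\frac12-4\delta\Big)\frac q{B(v)} .
$$
If $q>B(v)/2$, we use $(X-q/2)_+\le X^2/(2q)$ to obtain
$$
\mathbb E\Psi(v-q+X)\le\Psi(v-q/2)+\frac{\mathbb E(X-q/2)_+}\tau\le\Psi(v)-\frac18+2\delta .
$$
Both cases give (9).

Adding $H_k$ to the argument raises $\Psi$ by at most $H_k/\tau$. Subtracting $r_k$ then lowers it as in (8). Therefore
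$$
\mathbb E\Psi(\Phi_{k+1})\le\mathbb E\Psi(\Phi_k)-\tfrac1{10}\mathbb E\pi_k+2\beta\delta .
$$
Since $m_0=\beta g_0$ and $\|\nabla F(\theta_0)\|^2\le2L\Delta$,
$$
\Phi_0\le F(\theta_0)+\tfrac{\alpha\beta}2\|g_0\|^2\le F^*+2\Delta+\alpha\beta\|\xi_0\|^2. \tag{10}
$$
Thus $\mathbb E\Psi(\Phi_0)\le\mathcal C(\epsilon)+\delta$. Sum over $k$, and use $\Psi(\Phi_k)\ge0$ and $2M+3\le5M$. ∎

#### B.2.3 Gradient in a Quiet Block

A *block* is a set $I=\{k_0,\dots,k_0+2N-1\}$ with $k_0\in\{0,N,\dots,(M-1)N\}$. Write $B_0=B(\Phi_{k_0})$. We call the block *quiet* if all of the following hold:

- (Q1) $\sum_{k\in I}\pi_k\le\gamma/8$.
- (Q2) $\sum_{k\in I}H_k\le\gamma\tau/4$.
- (Q3) $\big|\sum_{k=k_0}^lX_k\mathbf 1\{q_{k_0}+\dots+q_k\le\gamma B_0\}\big|\le\gamma B_0/4$ for all $l\in I$.
- (Q4) $\big\|\sum_{k=k_0+1}^l\xi_k\big\|\le\sqrt\gamma N\epsilon$ for all $l\in I$.
- (Q5) $\|D_k\|_\infty\le50\kappa$ for all $k\in I$.

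**Lemma 3.** *In a quiet block, at least $97\%$ of the indices $a\in\{k_0,\dots,k_0+N-1\}$ satisfy*
$$
\Big\|\nabla F\Big(\frac1N\sum_{k=a+1}^{a+N}\theta_k\Big)\Big\|\le\frac\epsilon4 .
$$

*Proof.* **Step 1: the energy stays near one level.** We show that each term of the sequence $\Phi_{k_0},\Phi'_{k_0},\Phi_{k_0+1},\Phi'_{k_0+1},\dots$ in the block is within $\gamma B_0$ of $\Phi_{k_0}$.

Suppose this holds up to $\Phi_l$. Then $B\le2B_0$ at all terms so far. By (Q1), no minimum in the definition of $\pi_k$ equals $1$. Hence
$$
\sum_{k=k_0}^lq_k+\sum_{k=k_0}^{l-1}r_k\le2B_0\sum_{k\in I}\pi_k\le\gamma B_0/4 .
$$
The indicators in (Q3) therefore equal $1$ up to index $l$, and (Q2) and (Q3) give $|\Phi_l'-\Phi_{k_0}|\le3\gamma B_0/4$. So $B(\Phi'_l)\le2B_0$, and the display remains true with $r_l$ included. This gives the same bound for $\Phi_{l+1}$ and completes the induction.

Write $B_0=\omega^{3/2}\tau$, where $\omega\ge1$. Using (7), we have shown that
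$$
|\Phi_k-\Phi_{k_0}|\le\gamma B_0\quad(k\in I),\qquad
\frac1N\sum_{k\in I}W_k\le\frac{\gamma B_0}{\alpha N}=\gamma\omega^{3/2}\epsilon^2. \tag{11}
$$

**Step 2: averages over shorter windows.** Fix an integer $n$ with $1\le n\le N$, and put $w=10\sqrt\gamma\,\omega^{3/4}\epsilon$. By (11) and Markov's inequality, at least $97\%$ of the indices $a$ satisfy
$$
W_a+W_{a+n}+\frac1n\sum_{k=a}^{a+n-1}W_k\le w^2. \tag{12}
$$
Fix such an $a$. Let $\operatorname{avg}$ denote the mean over $k=a+1,\dots,a+n$, and set
$$
x=\operatorname{avg}\theta_k,\qquad P=2\alpha(n-1)w,\qquad Z=10N\sqrt\kappa\,w+\sqrt\gamma N\epsilon .
$$
By (6), (12) and Cauchy–Schwarz,
$$
\sum_{k=a+1}^{a+n-1}\|s_k\|\le P,\qquad\alpha\sum_{k=a+1}^{a+n-1}W_k\le Pw. \tag{13}
$$
Both sums are empty when $n=1$. In particular, $\|\theta_k-x\|\le P$ throughout the window.

Let $z_k=Nm_k-\sum_{l=k_0+1}^k\xi_l$. The recursion for $m_k$ gives
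$$
\nabla F(\theta_k)=m_{k-1}+z_k-z_{k-1}.
$$
By (Q5) and $\beta\le\frac12$, we have $\|m_k\|\le10\sqrt{\kappa W_k}$. Hence $\|z_a\|,\|z_{a+n}\|\le Z$ and $\operatorname{avg}\|m_{k-1}\|\le10\sqrt\kappa\,w\le Z/n$. So $\|\operatorname{avg}\nabla F(\theta_k)\|\le3Z/n$. Averaging the first inequality of Fact 1 about $x$ gives
$$
\|\nabla F(x)\|\le3Z/n+\rho P^2/2. \tag{14}
$$

We also need the value $F(x)$. Summation by parts gives
$$
\sum_{k=a+1}^{a+n}\langle z_k-z_{k-1},\theta_k-x\rangle=\langle z_{a+n},\theta_{a+n}-x\rangle-\langle z_a,\theta_{a+1}-x\rangle-\sum_{k=a+1}^{a+n-1}\langle z_k,s_k\rangle .
$$
We have $\|z_k\|\|s_k\|\le10N\sqrt\kappa\,\alpha W_k+\sqrt\gamma N\epsilon\|s_k\|$. By (13), the last sum is at most $ZP$ in absolute value. Therefore
$$
|\operatorname{avg}\langle\nabla F(\theta_k),\theta_k-x\rangle|\le4ZP/n .
$$
Averaging the second inequality of Fact 1 gives $|F(x)-\operatorname{avg}F(\theta_k)|\le2ZP/n+\rho P^3/12$. By (6) and (12), $0\le\operatorname{avg}(\Phi_k-F(\theta_k))\le\alpha Nw^2=100\gamma B_0$. Together with (11),
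$$
|F(x)-\Phi_{k_0}|\le101\gamma B_0+2ZP/n+\rho P^3/12. \tag{15}
$$
Finally, $\sqrt{\kappa\gamma}=10^{-4}$ and (7) give
$$
\frac{3Z}n\le0.031\,\frac Nn\,\omega^{3/4}\epsilon,\qquad
P\le0.002\,\frac{n-1}N\,\omega^{3/4}\sqrt{\epsilon/\rho}. \tag{16}
$$

**Step 3: the level is near-critical.** Apply Step 2 with $n=\lceil N\omega^{-1/4}\rceil$. Then (16) gives $3Z/n\le0.031\,\omega\epsilon$ and $P\le0.002\sqrt{\omega\epsilon/\rho}$. Since $B_0=(\omega\epsilon)^{3/2}/\sqrt\rho$, inequalities (14) and (15) yield
$$
\|\nabla F(x)\|\le\omega\epsilon/25,\qquad|F(x)-\Phi_{k_0}|\le B_0/1000 .
$$
Use $x$ as a competitor in the definition (2) of $h$:
$$
B_0-\tau=h(\Phi_{k_0})\le\Big(\frac1{125}+\frac1{1000}\Big)B_0 .
$$
It follows that $\omega^{3/2}\le1.01$.

**Step 4: the full window.** Apply Step 2 again with $n=N$. Since $\omega^{3/4}\le1.01$, inequalities (14) and (16) give $\|\nabla F(x)\|\le\epsilon/4$ for every $a$ that satisfies (12). ∎

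#### B.2.4 Proof of the Main Theorem

*Proof of Theorem 1.* Drawing $a$ is equivalent to drawing a uniform block and then a uniform index in its first half. We bound the probability that this block is not quiet.

Each step belongs to at most two blocks. By Lemma 2 and Markov's inequality, (Q1) fails with probability at most
$$
\frac8\gamma\Big(\frac{20\,\mathcal C(\epsilon)}M+100\delta\Big).
$$
By Markov's inequality, (Q2) fails with probability at most $16\delta/\gamma$.

Given $\mathcal F_{k_0}$, the sums in (Q3) form a martingale, because the $k$-th indicator is $\mathcal F_k$-measurable. Its variance is at most $4\delta\tau\gamma B_0$. By Kolmogorov's maximal inequality, (Q3) fails with probability at most $64\delta/\gamma$. The same inequality bounds the failure probability of (Q4) by $2\delta/\gamma$.

For (Q5), let $g_k'=g_k+(1-\beta)(g_k-g_{k-1})$. Then $\mathbb E\|g'_k\|_\infty^2\le9c_\infty^2$, and hence $\mathbb E\|n_k\|_\infty\le9c_\infty^2$. Since $2N\beta_3\le2$,
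$$
\mathbb E\max_{k\in I}\|n_k\|_\infty\le\mathbb E\|n_{k_0-1}\|_\infty+\beta_3\sum_{k\in I}\mathbb E\|g_k'\|_\infty^2\le27c_\infty^2 .
$$
So (Q5) fails with probability at most $27/2500$.

By (7) and $M\ge C_0\kappa\,\mathcal C(\epsilon)$, these five probabilities sum to less than $0.03$. Lemma 3 excludes a further probability of at most $0.03$. This proves the probability bound.

Under the additional conditions of the theorem, $\kappa\le2$ and $N=O(\sigma^2/\epsilon^2)$, which gives (4). ∎

*Proof of Corollary 1.* The error $e_i$ of the $i$-th validation average satisfies $\mathbb E\|e_i\|^2\le2^{-i}\delta\epsilon^2$. Once $2^i\ge C_0\kappa\,\mathcal C(\epsilon)$, each round stops with probability at least $0.9-16\delta\ge3/4$. The rounds are independent, and round $i$ costs at most $3\cdot2^iN$. Summing a geometric series gives the expected cost. Finally,
$$
\mathbb E\|\nabla F(\hat\theta)\|\le\epsilon/2+\sum_i\mathbb E\|e_i\|\le\epsilon .\qquad∎
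$$

### B.3 Proof of Theorem 2

Let $\Lambda=F^*+400\Delta$. Choose a smooth nondecreasing function $\chi$ that equals the identity on $(-\infty,\Lambda]$ and is constant on $[\Lambda+1,\infty)$. The function $\tilde F=\chi\circ F$ is $C^3$ and is constant outside a compact set.

Give $\tilde F$ the original oracle on $\{F\le\Lambda\}$ and exact gradients elsewhere. Then Assumptions 1–3 hold for $\tilde F$, with positive constants that do not depend on $\epsilon$.

The proof of Proposition 1 uses the function only on a neighborhood of $\mathcal K$, where $\tilde F=F$. Its bounds therefore hold for the quantity $\mathcal C(\epsilon)$ of $\tilde F$. Apply Theorem 1 to $\tilde F$ with the smallest permitted $M$. Since $N=\Theta(\epsilon^{-2})$, the number of gradients is as claimed. In each listed case, $M\tau\to0$.

It remains to compare this run with the run on $F$. By Lemma 1,
$$
S_k=\Phi_0-F^*+\sum_{l<k}(X_l+H_l)\ \ge\ \tilde F(\theta_k)-F^*\ \ge\ 0,
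$$
and $S_k$ is a submartingale. By (10), its final expectation is at most $2\Delta+5M\delta\tau$, which is at most $3\Delta$ for small $\epsilon$. By Doob's inequality, all iterates stay in $\{F<\Lambda\}$ with probability at least $0.99$. On this event the two runs coincide. The success probability is therefore at least $0.89$. ∎

### B.4 Proof of Theorem 3

Notation in this subsection is local.

**Construction.** The variables are $z\in\mathbb R^D$ and $y_1,\dots,y_T\in\mathbb R^{D'}$. The vector $z$ is reused at every stage, so additive noise can be concentrated on it. The vectors $y_i$ record which stages are complete.

Draw independent uniform vectors $u_i\in\{\pm D^{-1/2}\}^D$ and $v_i\in\{\pm D'^{-1/2}\}^{D'}$. Fix the following smooth functions, with profiles independent of dimension:

- $\chi_s$ is radial and nonincreasing, equals $1$ for $\|x\|\le s$, and equals $0$ for $\|x\|\ge2s$.
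- $U$ is radial and equals $\|x\|^2/2$ for $\|x\|\le2$. Its radial derivative lies in $[2,3]$ for $\|x\|\ge2$ and is constant for $\|x\|\ge3$.
- $\psi:\mathbb R\to[0,6]$ satisfies $0\le\psi'\le1$, with $\psi'=1$ on $[-2,2]$ and $\psi'=0$ outside $[-3,3]$.

Set $b_0=1$ and $b_{T+1}=0$. For $1\le i\le T$, define the gates
$$
a_i=\chi_{1/4}(z-u_i),\qquad b_i=\chi_{1/8}(y_i-v_i),\qquad c_i=\chi_{1/4}(y_i-v_i),
$$
$$
p_i=1-(1-a_ib_{i-1})(1-c_i)(1-b_{i+1}).
$$
The unscaled objective is
$$
\hat F=U(z)+\sum_{i=1}^T\Big[U(y_i)-p_i\psi(\langle v_i,y_i\rangle)-6b_i-b_{i-1}(1-b_i)\psi(\langle u_i,z\rangle)\Big].
$$
It is coercive, and $\hat F(0)-\inf\hat F\le18T$.

**Small gradients require the last stage.** For a unit vector $v$ and $t\ge0$,
$$
\|\nabla U(x)-\psi'(\langle v,x\rangle)v+t(x-v)\|\ge\min\{1,\|x-v\|\}. \tag{17}
$$
Indeed, the vector equals $(1+t)(x-v)$ when $\|x\|\le2$. Otherwise its radial component is at least $1$.

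Suppose $\|\nabla\hat F\|<1/8$. If $p_i=1$, then $p_i$ is at its maximum and $\nabla p_i=0$. Apart from $U(y_i)-p_i\psi(\langle v_i,y_i\rangle)$, the objective depends on $y_i$ only through $b_i$, and it is nonincreasing in $b_i$. Thus $\nabla_{y_i}\hat F$ has the form in (17). This forces $\|y_i-v_i\|<1/8$ and $b_i=1$. Consequently,
$$
b_i>0\ \Rightarrow\ c_i=1\ \Rightarrow\ p_i=1\ \Rightarrow\ b_i=1,
$$
and for $i\ge2$, $b_i=1$ implies $p_{i-1}=1$. So $(b_1,\dots,b_T)$ consists of ones followed by zeros.

Suppose there is a zero, and let $i$ be the first. For $j<i$ we have $c_j=1$, and for $j>i$ we have $b_{j-1}=0$. Hence $\nabla_zp_j=0$ for $j\ne i$, and $\nabla_z\hat F$ has the form in (17) with $v=u_i$. This gives $a_i=1$, then $p_i=1$, and then $b_i=1$, a contradiction. We conclude that
$$
\|\nabla\hat F\|<1/8\quad\Longrightarrow\quad\|y_i-v_i\|<1/8\ \text{ for all }i. \tag{18}
$$

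At such a point also $\|z\|<1/8$. There $\hat F$ is a constant plus half the squared distance to $(0,v_1,\dots,v_T)$. This point is the only critical point, so it is the minimizer, and $\hat F-\inf\hat F=\frac12\|\nabla\hat F\|^2$ whenever $\|\nabla\hat F\|<1/8$. It follows that
$$
\hat F-\inf\hat F\le432T\|\nabla\hat F\|\quad\text{on }\{\hat F-\inf\hat F\le54T\}. \tag{19}
$$

**Smoothness and scaling.** Let $T\ge2$ and $D\ge T^2$. Call the instance *admissible* if $|\langle u_i,u_j\rangle|\le1/(2T)$ for all $i\ne j$. The probability of this tends to $1$ as $D\to\infty$.

For $k=2,3$, the $k$-th derivative of the $i$-th summand in direction $w=(w_z,w_1,\dots,w_T)$ is at most
$$
C\big(\|w_{i-1}\|+\|w_i\|+\|w_{i+1}\|+|\langle u_i,w_z\rangle|+\|w_z\|\mathbf 1\{\|z-u_i\|\le\tfrac12\}\big)^k
$$
in absolute value, where $w_0=w_{T+1}=0$. On an admissible instance, at most one indicator is nonzero and $\sum_i\langle u_i,w_z\rangle^2\le2\|w_z\|^2$. Summing over $i$ bounds the second and third derivatives of $\hat F$ by an absolute constant. Also $\|\nabla\hat F\|_\infty\le C$, because $\sum_i\|u_i\|_\infty\le1$.

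Set
$$
F(\theta)=16\epsilon r\hat F(\theta/r),\qquad r=C_1\sqrt{\epsilon/\rho},\qquad T=\lfloor n/(576C_1)\rfloor,\qquad\theta_0=0 .
$$
For a large absolute constant $C_1$ and a small $c$, Assumptions 1 and 3 hold and $\|\nabla F\|_\infty\le\sigma$. Moreover, $\Delta\le288C_1T\tau\le n\tau/2$. Inequality (19) gives (3), since $432Tr\le n\sqrt{\epsilon/\rho}$. Every $\epsilon$-stationary point of $F$ satisfies the hypothesis of (18) after rescaling.

**Information bound.** We work with $\hat F$, for which the permitted noise level is $S=\sigma/(16\epsilon)$. Let $n_0=\lfloor c'S^2\rfloor$ for a small absolute constant $c'$, and let $Q=\lfloor Tn_0/2\rfloor$. Count the output as a final query. For small $c$, we may assume that the algorithm makes exactly $Q$ queries.

Choose $D'$ so that $2QTe^{-3D'/8}\le1/40$. Then choose $D\ge TD'$ sufficiently large, so that the dimension satisfies $d\le2D$. For now, let the noise be Gaussian with covariance $S^2I/(4d)$.

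A query *hits* $u_i$ if $\|z-u_i\|<1/2$, and it hits $v_i$ if $\|y_i-v_i\|<1/2$. A hit requires normalized correlation greater than $\sqrt3/2$. By Hoeffding's inequality, a query independent of the vector hits it with probability at most $e^{-3D/8}$ or $e^{-3D'/8}$, respectively.

Let $t_0=1$. Let $t_i$ be the first time that some $u_j$ or $v_j$ with $j\ge i$ is hit. We claim that
$$
\mathbb P(A_i)\le\tfrac18,\qquad A_i=\{t_i\le\min(Q,\,t_{i-1}+n_0)\}. \tag{20}
$$

Condition on the algorithm's seed and on $(u_j,v_j)_{j<i}$. Before time $t_i$, all gates with index at least $i$ vanish at the queries, together with their gradients. The answers are then those for
$$
F_i=F_i^0-b_{i-1}\psi(\langle u_i,z\rangle),
$$
where $F_i^0$ depends only on the conditioned vectors.

Let $t'$ be the first time that $u_{i-1}$ or $v_{i-1}$ is hit, with $t'=1$ if $i=1$. Let $\mathsf P$ and $\mathsf P_0$ be the joint laws of the hidden vectors and the runs on $F_i$ and $F_i^0$, respectively. Stop each run when query number $\min(Q,t'+n_0)$ is issued. Since $t_{i-1}\le t'$, the probability of $A_i$ is at most the $\mathsf P$-probability that the stopped run hits a vector with index at least $i$.

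Under $\mathsf P$, the run is independent of all these vectors except $u_i$. The others are therefore hit with total probability at most $1/40$. Under $\mathsf P_0$, the run is also independent of $u_i$, and it hits $u_i$ with probability at most $Qe^{-3D/8}\le e^{-D/4}$.

The two oracles agree before time $t'$. Afterwards there are at most $n_0$ answers, and their means differ in norm by at most an absolute constant. The chain rule for relative entropy gives
$$
\mathrm{KL}(\mathsf P\|\mathsf P_0)\le Cn_0d/S^2\le2Cc'D .
$$
By Fact 4, the $\mathsf P$-probability of hitting $u_i$ is at most $8Cc'+4(\log2)/D\le1/10$. This proves (20).

If $t_T\le Q$, then at least $T/2$ of the events $A_i$ occur. Markov's inequality gives $\mathbb P(t_T\le Q)\le1/4$. By (18), the algorithm succeeds with probability at most $1/4$.

Finally, condition each noise vector on having norm at most $S$. It remains centered by symmetry. For large $D$, this changes the law of the run by at most $0.01$ in total variation, and the instance is admissible with probability at least $0.99$. Hence some admissible instance has success probability at most $0.26/0.99<1/2$. ∎

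### B.5 Auxiliary Results

**Fact 1 (Taylor and trapezoid remainders).** Under Assumption 3, for all $x,y$,
$$
\|\nabla F(y)-\nabla F(x)-\nabla^2F(x)(y-x)\|\le\tfrac\rho2\|y-x\|^2,
$$
$$
\big|F(y)-F(x)-\tfrac12\langle\nabla F(x)+\nabla F(y),y-x\rangle\big|\le\tfrac\rho{12}\|y-x\|^3 .
$$

**Fact 2 (Kurdyka–Łojasiewicz inequality [12]–[14], applied to $F$ and $-F$).** Let $F\in C^1$ be analytic or definable, and fix $\theta^*$. There are an open neighborhood of $\theta^*$, a number $s_0>0$, and a bounded, continuous, increasing, concave function $\varphi$ on $[0,s_0)$ with the following properties. The function $\varphi$ is $C^1$ on $(0,s_0)$, and $\varphi(0)=0$. On the neighborhood, $|F(\theta)-F(\theta^*)|<s_0$, and
$$
\varphi'(|F(\theta)-F(\theta^*)|)\,\|\nabla F(\theta)\|\ge1\quad\text{whenever }F(\theta)\ne F(\theta^*).
$$

**Fact 3 (Quantitative Sard theorem [15]).** Let $F\in C^p(\mathbb R^d)$ and let $\mathcal B$ be a closed ball. There is a constant $C$ such that, for all $x,s\in(0,1]$, the set $\{F(\theta):\theta\in\mathcal B,\ \|\nabla F(\theta)\|\le s\}$ can be covered by
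$$
C\big(x^{-d/p}+s\,x^{-1-(d-1)/p}\big)
$$
intervals of length $x$.

**Fact 4 (Binary data processing).** For probability measures $\mathsf P,\mathsf P_0$ and any event $A$,
$$
\mathsf P(A)\log\frac1{\mathsf P_0(A)}\le\mathrm{KL}(\mathsf P\|\mathsf P_0)+\log2 .
$$
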